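# Bayesian group lasso selection for nearly separable classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike and slab methods for logistic regression are often used on classes that are almost separable. We ask which groups they select when the signal diverges or the labels are noise free. We take a fixed number of groups, covariates with a smooth, positive, exponentially decaying density, and a slab proportional to $\exp\{-\psi(\|\beta_g\|)\}$ with a regularly varying tail exponent. For a fixed slab, selection is consistent over all such designs and all diverging signals if and only if $\log r\ll\psi(r)\ll r^2\log r$. In particular, Cauchy slabs fail. With noise-free labels, the log Bayes factor charges each spurious coefficient $\frac14\log n$ under the group lasso slab and $\frac13\log n$ under a Gaussian slab, instead of the usual $\frac12\log n$. Estimating a common slab scale by marginal likelihood restores consistency for every slab in the class, and raises the noise-free charge of these two slabs to $\log n$. For noise-free labels, the fixed-slab consistency result survives the addition of $e^{o(n)}$ Gaussian noise groups of bounded size.

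**Keywords:** Bayes factor, Bayesian group lasso, logistic regression, median thresholding, separation, spike and slab

## 1 Introduction

A good diagnostic measurement almost separates patients from controls. In a logistic model this means large coefficients, and the maximum likelihood estimate may not exist (Albert and Anderson [1]). A proper prior still gives a proper posterior, which is one reason for using Bayesian methods on such data.

Majumder et al. [2] classified Alzheimer's disease from brain volumetrics with a logistic version of the spike and slab group lasso of Xu and Ghosh [3]. They selected groups by thresholding posterior medians. Their theorem gives Hellinger consistency when the sum of the group norms stays bounded. Their simulations are of a different kind: in the first, the linear predictor has standard deviation 50 and there are 40 training observations. This leads to our question. *Does the method select the right groups as the classes become separable, and is the group lasso slab the right slab for that purpose?*

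For fixed coefficients, the slab affects the log Bayes factor only through a bounded term, and each extra coefficient costs $\frac12\log n$ (Schwarz [4]). Selection consistency in high-dimensional logistic regression has been proved by Lee and Cao [5], Lee et al. [6] and Li and Lu [7]. These results do not reach separation. For example, the prior in [6] is centred at maximum likelihood estimates, and [7] assumes Fisher information of order $n$.

Bayesian work on separation has mostly treated one model and one dataset. Gelman et al. [8] recommended Cauchy priors. Ghosh et al. [9] and Karakuş and Eyüpoğlu [10] determined when posterior moments exist. Di Gennaro et al. [11] found the predictive limit as a Gaussian prior becomes diffuse. Sekulovski et al. [12] showed by simulation that separation changes the ranking of selection methods. We know of no previous asymptotic theory for Bayes factors in this regime.

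Two known ideas inform our analysis. At signal strength $\rho$, the information about the direction of the coefficient vector is of order $n/\rho$ (Hsu and Mazumdar [13], Chardon et al. [14]). Also, noise-free classifiers learn at twice the regular rate under logarithmic loss (Amari and Murata [15]), which anticipates the penalty $\log n$ found below for an estimated scale.

We show that near separation the tail of the slab determines the leading term of the Bayes factor, and that selection can fail on either side. A polynomial tail lets the true coefficients grow to order $n$, and a spurious coefficient of order one then goes undetected. A very light tail shrinks the true coefficients so strongly that correlated null groups are recruited in their place. We find both boundaries exactly.

Section 2 reviews the prior and Section 3 describes the sampling model. Section 4 states the consistency results, Section 5 applies them to common slabs, and Section 6 concludes. The proofs are in the supplemental material that follows.

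## 2 Bayesian group lasso and other slabs

Let $\beta\in\mathbb R^p$ consist of $G\ge2$ groups of sizes $m_1,\dots,m_G$. The prior is

$$
\beta_g\mid\pi_0\overset{ind}{\sim}(1-\pi_0)f_g+\pi_0\delta_0,\qquad \pi_0\sim\mathrm{Beta}(a,b),\qquad f_g(\beta_g)\propto e^{-\psi(\|\beta_g\|)} .
$$

The Bayesian group lasso has $\psi(r)=\lambda r$ (Kyung et al. [16]). Gaussian slabs have $\psi(r)=\lambda r^2$. Student slabs have $\psi(r)=\frac\nu2\log(1+\lambda r^2)$, and are Cauchy when all groups have size $\nu-1$.

A model is a set $T$ of groups. We write $d_T$ for its number of coefficients, $f_T=\prod_{g\in T}f_g$ for its slab, and $M_T$ for its marginal likelihood. Median thresholding selects the set $\hat S$ of groups in which some coordinate has a nonzero posterior median.

The slab may be fixed, or it may carry a common scale, with $f_g$ replaced by $\lambda^{m_g}f_g(\lambda\,\cdot)$. In the second case the data have marginal likelihood $M(\lambda)=\sum_T\Pi(T)M_T(\lambda)$. This is the function targeted by the Monte Carlo EM update described in [2,3] (Casella [17]). Its supremum need not be attained, so we let $\hat\lambda>0$ be any measurable choice with $M(\hat\lambda)\ge\frac12\sup_\lambda M(\lambda)$.

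## 3 Logistic regression near separation

The data $D^n$ are independent copies $(x_i,y_i)$ of $(x,y)$, with $y\in\{0,1\}$. Let $\sigma(q)=1/(1+e^{-q})$. As in [2], there is no intercept. We assume the following conditions.

1. **(C1)** The vector $x$ has a positive, continuously differentiable density on $\mathbb R^p$. The density and its gradient are $O(e^{-c\|x\|})$ for some $c>0$.
2. **(C2)** $P(y=1\mid x)=\sigma(\rho_nu^Tx)$ with $\rho_n\to\infty$. Here $u$ is a fixed unit vector, and $S=\{g:u_g\ne0\}$ omits at least one group. The value $\rho_n=\infty$ is allowed and means *noise-free labels*, $y=1\{u^Tx>0\}$.
3. **(C3)** $\psi$ is continuous on $[0,\infty)$ and twice continuously differentiable for large $r$. As $r\to\infty$, the tail exponent $h(r)=r\psi'(r)$ satisfies
$$h(r)\to\nu\in(\max_g m_g,\infty],\qquad rh'(r)/h(r)\to\alpha\in[0,\infty).$$

All the slabs of Section 2 satisfy (C3), with $\nu>\max_gm_g$ in the Student case. Since $\psi(r)/\log r\to\nu$, finite $\nu$ means a polynomial tail.

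Decompose the signed covariate as $\tilde x=(2y-1)x=\xi u+w$ with $w\perp u$. It has density $\phi(\tilde x)\sigma(\rho_n\xi)$, where $\phi(x)$ is the sum of the design density at $x$ and at $-x$. With integrals over $u^\perp$, put

$$
\kappa=\frac{\pi^2}{12}\int\phi(w)\,dw,\qquad \Omega=\int ww^T\phi(w)\,dw,\qquad \Lambda(\xi)=\int(\xi u+w)\phi(\xi u+w)\,dw,
$$

and $\zeta=\Lambda'(0)/\int\phi(w)\,dw$. Then $u^T\zeta=1$. For a design $N(0,\Sigma)$, we have $\zeta=\Sigma u/(u^T\Sigma u)$.

Let $\Psi(\beta)=\sum_{g\in S}\psi(\|\beta_g\|)$ and $H(r)=\sum_{g\in S}h(r\|u_g\|)$. Along $u$, the expected score balances the pull of the slab at a radius $R=R_n$ that solves

$$
n\,E\{\xi\sigma(-R\xi)\}=H(R)/R. \tag{1}
$$

Section A.1 shows that a solution exists with $R<\rho_n$ and $R\to\infty$; we fix any such solution. Define

$$
N=\frac nR,\qquad \mu_n=\nabla\Psi(Ru)-\frac{H(R)}R\,\zeta,\qquad D_n=\frac{H(R)^2}{R^2N}.
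$$

The effective sample size $N$ is the order of the number of observations with bounded fitted log odds. The vector $\mu_n$ is the sideways pull caused by shrinkage, and $\|\mu_n\|^2/N=O(D_n)$.

## 4 Posterior consistency

Call selection *consistent* if $\Pi(S\mid D^n)\to1$ in probability. Write $X_n\asymp_pa_n$ if $X_n/a_n$ and its reciprocal are bounded in probability. For $T\supsetneq S$, let $A=T\setminus S$, $k=d_A$ and $B_T=M_T/M_S$.

**Theorem 1.** *For a fixed slab satisfying (C3), the following are equivalent.*

*(i) Selection is consistent for every design, $u$ and $(\rho_n)$ satisfying (C1) and (C2).*

*(ii) With noise-free labels, $P(\hat S=S)\to1$ for every nondegenerate centred Gaussian design and every $u$ as in (C2).*

*(iii) As $r\to\infty$,*
$$
\frac{\psi(r)}{\log r}\to\infty\qquad\text{and}\qquad\frac{\psi(r)}{r^2\log r}\to0. \tag{2}
$$

*Under (2), $P(\hat S=S)\to1$ in all the cases covered by (i).*

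*If $\nu<\infty$, then for each design and $u$ satisfying (C1) and (C2), selection is consistent exactly when $\rho_n=o(n)$. If moreover $\liminf\rho_n/n>0$, then $B_T\asymp_p1$ for all $T\supsetneq S$, and $\hat S$ contains a null group with probability bounded away from zero.*

The main tool is an expansion of the Bayes factor. Let $V_T$ be the space of vectors supported on $T$ and orthogonal to $u$. Let the $k$ columns of $U$ form an $\Omega$-orthonormal basis of the $\Omega$-orthogonal complement of $V_S$ in $V_T$. Put $\Delta=\det(\Omega|_{V_T})/\det(\Omega|_{V_S})$.

**Theorem 2.** *Assume (C1)–(C3) and a fixed slab. Suppose that $N\to\infty$, which holds if $\nu=\infty$ or $\rho_n=o(n)$, and that $\rho_n/R\to\gamma\in[1,\infty]$. Then for $T\supsetneq S$,*

$$
\log B_T=-\frac k2\log\frac N{4\pi}+\log\frac{f_A(0)}{\sqrt\Delta}+\Big\|Z_n+\frac{U^T\mu_n}{\sqrt N}\Big\|^2+o_p(1+D_n). \tag{3}
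$$

*Here $Z_n\Rightarrow N(0,c_\gamma I_k)$, where $c_\gamma=\int\sigma(-z)^2\sigma(\gamma z)\,dz$. In particular $c_1=\frac12$ and $c_\infty=\log2-\frac12$. Models that do not contain $S$ have posterior probability at most $e^{-cn}$, for some $c>0$, with probability tending to one.*

The two conditions in (2) ensure that $N\to\infty$ and that $D_n=o(\log N)$. Neither is needed if the scale is estimated.

**Theorem 3.** *Assume (C1)–(C3), and use the posterior $\Pi_{\hat\lambda}$ with the estimated common scale. Then selection is consistent and $P(\hat S=S)\to1$. If $\nu=\infty$, then for $T\supsetneq S$,*

$$
\Pi_{\hat\lambda}(T\mid D^n)=O_p\big(\{n\min(\rho_n,n)\}^{-k/2}\big),
$$

*and with noise-free labels $\Pi_{\hat\lambda}(T\mid D^n)\asymp_pn^{-k}$.*

The last result allows many more groups than observations, with no cap on model size.

**Theorem 4.** *Assume (C1)–(C3), noise-free labels and a fixed slab satisfying (2). Append $G'_n$ groups of bounded size whose covariates are jointly centred Gaussian and independent of $(x,y)$. Suppose that the smallest eigenvalue of their covariance matrix is bounded away from zero. Apply the prior of Section 2 to all groups, with $a,b$ fixed. If $\log(2+G_n')=o(n)$, then selection is consistent and $P(\hat S=S)\to1$.*

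## 5 Application to common slabs

**Corollary 1.** *Assume (C1) and (C2), and fix $\psi(r)=\lambda r^\alpha$ with $\lambda,\alpha>0$. Then $N\asymp\max\{n/\rho_n,\ n^{\alpha/(1+\alpha)}\}$.*

*(a) If $\alpha\le2$, then $B_T\asymp_pN^{-k/2}$ for $T\supsetneq S$.*

*(b) If $\alpha>2$, selection is consistent for all designs and all $u$ exactly when $\rho_n^{2\alpha-1}=o(n\log n)$.*

*(c) If $\alpha=1$ and $\rho_n/\sqrt n\to\infty$, then $N\sim(\lambda n\sum_g\|u_g\|/\kappa)^{1/2}$ and*
$$
\frac{\sqrt\Delta}{f_A(0)}\Big(\frac N{4\pi}\Big)^{k/2}B_T\ \Rightarrow\ \exp\{(\log2-\tfrac12)\chi^2_k\}.
$$

**Table 1.** Posterior odds of a model with $k$ spurious coefficients against $S$, for noise-free labels and fixed $G$. The order for fixed finite coefficients is $n^{-k/2}$.

| Slab | Order of the odds | Always consistent? |
|---|---|---|
| Cauchy or Student, fixed scale | $1$ | No |
| Group lasso, fixed scale | $n^{-k/4}$ | Yes |
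| Gaussian, fixed scale | $n^{-k/3}$ | Yes |
| $\psi=\lambda r^\alpha$, $\alpha>2$, fixed scale | Diverges for some designs | No |
| Group lasso or Gaussian, estimated scale | $n^{-k}$ | Yes |

For the group lasso, the penalty is already halved once $\rho_n$ reaches order $\sqrt n$.

The first scenario of [2] has signals well beyond that size. Its covariates are $X_{gj}=z_g+z_{gj}$, with independent standard normal terms. The three active groups contribute $760$, $1250$ and $490$ to the variance of the linear predictor, for a total of $50^2$. A label then disagrees with the sign of the predictor with probability about $2\log2/(50\sqrt{2\pi})\approx0.011$. The true coefficient vector therefore separates the 40 training observations with probability about $0.64$.

## 6 Discussion

The group lasso slab remains consistent as the classes separate, which supports the choice made in [2]. The Cauchy prior, a standard remedy for separation, does not give consistent selection with noise-free labels when used as a fixed slab. The estimation of $\lambda$ also matters to first order: for the group lasso it multiplies the noise-free penalty by four.

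The results are asymptotic and concern the exact posterior. The true model is fixed, and Theorem 4 covers only noise-free labels and independent noise groups. Intercepts, discrete covariates and classes separated by a gap are not covered.

## Supplemental material

Throughout, $c$ and $C$ are positive constants that may change from line to line. "With high probability" means with probability tending to one.

### A.1 Preliminaries

Let $\ell(q)=\log(1+e^{-q})$ and $L_n(\beta)=\sum_i\ell(\tilde x_i^T\beta)$. Write $\beta=ru+v$ with $v\perp u$. For $T\supseteq S$ we have $v=v_S+v_A$, with $v_S\in V_S$ and $v_A=\beta_A$.

Choose $r_0\ge1$ such that $h>0$ and $rh'/h\ge-\frac12$ on $[r_0\min_{g\in S}\|u_g\|,\infty)$. By (C3), $H(xr)/H(r)\to x^\alpha$ locally uniformly in $x>0$.

**The radius.** The function $\Lambda$ is odd and has a bounded continuous derivative. Hence

$$
E\{\tilde x\sigma(-R\xi)\}=\int_0^\infty\{\sigma(-R\xi)-\sigma(-\rho_n\xi)\}\Lambda(\xi)\,d\xi=\int_R^{\rho_n}\!\!\int_0^\infty\xi\sigma'(x\xi)\Lambda(\xi)\,d\xi\,dx .
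$$

Since $\int_0^\infty\xi^2\sigma'(x\xi)\,d\xi=\pi^2/(6x^3)$, as $R\to\infty$ we have, uniformly in $\rho_n>R$,

$$
E\{\tilde x\sigma(-R\xi)\}=\kappa(R^{-2}-\rho_n^{-2})\{\zeta+o(1)\}. \tag{4}
$$

The left side of (1) tends to infinity uniformly on compact subsets of $[r_0,\infty)$. It vanishes at $R=\rho_n$ if $\rho_n<\infty$, and it is $O(n/R^2)$ if $\rho_n=\infty$. So (1) has roots in $(r_0,\rho_n)$ for large $n$, and they all diverge. By (4),

$$
H(R)=\kappa N(1-R^2/\rho_n^2)\{1+o(1)\}. \tag{5}
$$

In particular $H(R)\le CN$, and $N\to\infty$ if $\nu=\infty$ or $\rho_n=o(n)$.

**A global likelihood bound.** For use in Theorem 4, let $\ell_s(q)=-\log E\sigma(q+sZ)$ with $Z$ standard normal. Define $L_n^s$ from $\ell_s$, so that $L_n^0=L_n$.

**Lemma 1.** *There are $c>0$ and $K_n=O_p(1)$, uniformly in $\rho_n$, such that for all $\beta$ and $s\ge0$,*
$$L_n^s(\beta)\ge cn\min\{1,(1+\|v\|+s)/r_+\}-K_n .$$

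*Proof.* Cover the unit sphere of $u^\perp$ by finitely many balls of radius $\frac14$ with centres $e_j$ on the sphere. Let $W_j\subset u^\perp$ be the ball of radius $\frac14$ about $-2e_j$. For each $v$, some $j$ has $w^Tv\le-\|v\|$ for all $w\in W_j$.

Let $n_j(x)=\#\{i:0<\xi_i\le x,\ w_i\in W_j\}$. For $x\le1$ this count is binomial with mean at least $c'nx$. Thus $P\{n_j(m/n)<c'm/2\}\le e^{-c'm/8}$ for integers $m\le n$. The largest $m$ at which this event occurs for some $j$ is therefore $O_p(1)$. It follows that $n_j(x)\ge c'nx/2-O_p(1)$ simultaneously for all $j$ and $x\le1$.

Take $x=\min\{1,(1+\|v\|+s)/r_+\}$ and the index $j$ associated with $v$. Each counted observation has $\tilde x_i^T\beta\le1+s$. Its loss is at least $\ell_s(1+s)\ge-\log\{1-P(Z\le-1)\sigma(-1)\}>0$. All other losses are nonnegative. ∎

Define the cone

$$\mathcal C=\{\beta:\ r\ge2r_0,\ \|v\|\le\tfrac12r\min_{u_j\ne0}|u_j|\}.$$

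On $\mathcal C$, each $\beta_j$ with $u_j\ne0$ has the sign of $u_j$, and $\|\beta_g\|\ge r\|u_g\|/2$ for $g\in S$. Lemma 1 shows that, under any probability prior,

$$
\int_{\mathcal C^c}e^{-L_n}\,d\Pi\le e^{K_n-cn}. \tag{6}
$$

This bound covers every model that does not contain $S$. Also, if the posterior probabilities of both $S$ and $\mathcal C$ tend to one, then $P(\hat S=S)\to1$.

For a scale $R\ge r_0$ with $N=n/R$, write $r=Rt$, $\theta=(t,v)$ and $\theta_0=(1,0)$. Put $P_n(\theta)=\Psi(\beta)-\Psi(Ru)$. On $\mathcal C$,

$$
L_n\ge cN\,\frac{1+\|v\|}t-K_n,\qquad P_n\ge\int_R^{tR/2}\frac{H(x)}x\,dx\ge-3H(R)\,t^{-1/2}. \tag{7}
$$

The last step uses the fact that $x^{1/2}H(x)$ is positive and nondecreasing on $[r_0,\infty)$.

### A.2 Proof of Theorem 2

Fix $T\supseteq S$ and put $\Phi=L_n+P_n$. Up to a constant that does not depend on $T$,

$$
M_T=Re^{-\Psi(Ru)}\int e^{-\Phi(\theta)}f_A(v_A)\,d\theta . \tag{8}
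$$

**Step 1: the limiting objective.** Let $z_i=R\xi_i$. The pair $(z_i,w_i)$ has density $R^{-1}\phi(zu/R+w)\sigma(z\rho_n/R)$, which is at most $CR^{-1}\min(1,e^z)e^{-c\|w\|}$. Suppose $|\chi|+\chi^2$ is integrable against this envelope. Dominated convergence and Chebyshev's inequality then give

$$
\frac1N\sum_i\chi(z_i,w_i)\to\iint\chi(z,w)\,\sigma(\gamma z)\phi(w)\,dz\,dw\quad\text{in probability}. \tag{9}
$$

Apply (9) to $\ell(tz+w^Tv)$, to its first two derivatives in $\theta$, and to the suprema of its first three derivatives over compact subsets of $\{t>0\}$. These functions qualify because the first three derivatives of $\ell$ are bounded by $\sigma(-q)$. Thus $L_n/N$ and its Hessian converge in probability, locally uniformly, to a function $F$ and its Hessian.

To compute $F$, let $I(q)=\int_0^\infty\ell(z+q)\,dz$. Since $\ell(-q)-\ell(q)=q$, we have $I(q)+I(-q)=\pi^2/6+q^2/2$. Fold $z<0$ onto $z>0$ and use the symmetry of $\phi$:

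$$
F(t,v)=\int\Big\{\frac{I(w^Tv)}t+t\int_0^\infty z\sigma(-\gamma z)\,dz\Big\}\phi(w)\,dw=\frac\kappa t+\frac{\kappa t}{\gamma^2}+\frac{v^T\Omega v}{4t}.
$$

Next, $r^2\psi''(r)=\{\alpha-1+o(1)\}h(r)$. So, locally uniformly in $\theta$, $\partial_t^2P_n=H(R)\{(\alpha-1)t^{\alpha-2}+o(1)\}$. The first and second derivatives of $P_n$ that involve $v$ are $O(H(R)/R)=o(N)$. With (5), it follows that $\Phi/N$ and its Hessian converge locally uniformly to

$$
Q(t,v)=F(t,v)+\kappa(1-\gamma^{-2})\int_1^tx^{\alpha-1}\,dx
$$

and its Hessian. Now $t^2\partial_tQ(t,0)=\kappa\{\gamma^{-2}t^2+(1-\gamma^{-2})t^{\alpha+1}-1\}$ is increasing and vanishes at $t=1$. Hence $\theta_0$ is the unique minimizer of $Q$, and $Q(\theta_0)\le2\kappa$. The Hessian there is the positive definite matrix

$$J=\mathrm{diag}\big(\kappa\{2+(1-\gamma^{-2})(\alpha-1)\},\ \tfrac12\Omega|_{V_T}\big).$$

**Step 2: the tails.** We show that for every $C_0$ there is a set $\mathcal K=\{t_0\le t\le1/t_0,\ \|v\|\le v_0\}$ such that, with high probability,

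$$
\int_{\mathcal C\setminus\mathcal K}e^{-\Phi}\,d\theta\le e^{-C_0N}. \tag{10}
$$

We use (7), $H(R)\le CN$ and $K_n=o_p(N)$ in four cases.

- *$t\le t_0$.* For small $t_0$, we have $\Phi\ge cN(1+\|v\|)/(2t_0)-K_n$.
- *$t\ge1/t_0$ and $\gamma<\infty$.* By (9), for each $j$ at least $cN$ observations have $z_i\le-1$ and $w_i\in W_j$. Hence $L_n\ge cNt$. Averaging this with (7) gives $\Phi\ge cN(t+\|v\|/t)-CN-K_n$.
- *$t\ge1/t_0$ and $\gamma=\infty$.* Here $H(R)\sim\kappa N$, so $\nu=\infty$. Split the integral in (7) at $R/(2t_0)$. For any fixed $m$ and large $n$,
$$P_n\ge\tfrac12\kappa N\log\{1/(2t_0)\}+m\log(t_0t).$$
Integrating $e^{-L_n}$ over $v$ gives at most $Ce^{K_n}t^p$, which the second term absorbs.
- *$t_0\le t\le1/t_0$ and $\|v\|\ge v_0$.* Here $\Phi\ge cNt_0\|v\|-CNt_0^{-1/2}-K_n$.

Choosing first $t_0$ small and then $v_0$ large proves (10). When $\gamma=\infty$, we used only the bound (7) on $L_n$. In that case (10) also holds with $e^{-L_n}$ replaced by $(1+t)^me^{-cN(1+\|v\|)/t}$, for any fixed $c,m>0$.

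Take $C_0=2\kappa+1$ and use Step 1 on $\mathcal K$. The part of $\mathcal C$ outside any fixed ball about $\theta_0$ then contributes at most $e^{-\Phi(\theta_0)-cN}$ to the integral in (8), with high probability.

**Step 3: the centre.** Let $\Gamma=(\Gamma_t,\Gamma_v)=\nabla\Phi(\theta_0)$. By (1), $E\Gamma_t=0$. By (1) and (4), $E\Gamma_v$ is the projection onto $V_T$ of $\mu_n+o(H(R)/R)$.

The random part of $\Gamma$ is $-\sum_i\sigma(-z_i)(z_i,w_i)$, whose summands have absolute moments $O(1/R)$ of each order. Thus $\Gamma-E\Gamma=O_p(\sqrt N)$, and Lyapunov's theorem gives

$$N^{-1/2}(\Gamma_v-E\Gamma_v)\Rightarrow N(0,c_\gamma\Omega|_{V_T}).$$

In particular $\|\Gamma\|^2/N=O_p(1+D_n)$ and $\Gamma=o_p(N)$.

For each $\epsilon>0$, Step 1 gives a fixed ball about $\theta_0$ on which $\|\nabla^2\Phi/N-J\|\le\epsilon$ with high probability. So $\Phi$ has a local minimizer $\hat\theta$ with

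$$
\hat\theta-\theta_0=-\{J^{-1}+o_p(1)\}\frac\Gamma N,\qquad \Phi(\hat\theta)=\Phi(\theta_0)-\frac{\Gamma^TJ^{-1}\Gamma}{2N}+o_p(1+D_n). \tag{11}
$$

On the ball, bound $\Phi-\Phi(\hat\theta)$ by the two quadratic forms with matrices $N(J\pm\epsilon I)/2$. Let $\epsilon$ and the radius decrease to zero, and use Step 2. This gives

$$
\int_{\mathcal C}e^{-\Phi}f_A\,d\theta=e^{-\Phi(\hat\theta)}f_A(0)\Big(\frac{2\pi}N\Big)^{d_T/2}(\det J)^{-1/2}\{1+o_p(1)\}. \tag{12}
$$

We have $\Phi(\hat\theta)\le\Phi(\theta_0)=O_p(N)=o_p(n)$. The monotonicity of $x^{1/2}H(x)$ gives $\Psi(Ru)\le C+CH(R)\sqrt R=o(n)$. Hence $M_T\ge e^{-o_p(n)}$. By (6), the complement of $\mathcal C$ is negligible, and the assertion about models not containing $S$ follows. The same quadratic bounds show that $\sqrt N(\theta-\hat\theta)$ is tight under the posterior given $T$.

Finally, divide (12) for $T$ by (12) for $S$. The terms $\Phi(\theta_0)$ and $\Gamma_t$ are common to both models. The two quadratic terms in (11) differ by $\|U^T\Gamma_v\|^2/N$. This is (3), with $Z_n=N^{-1/2}U^T(\Gamma_v-E\Gamma_v)$. ∎

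### A.3 Proof of Theorem 1

Whenever Theorem 2 is used, we pass to subsequences on which $\rho_n/R$ converges in $[1,\infty]$.

**Sufficiency.** Assume (2). Then $\nu=\infty$, so $H=H(R)\to\infty$ and $N\to\infty$. Also $h(r)=o(r^2\log r)$, because $h\sim\alpha\psi$ if $\alpha>0$ and $h(r)=r^{o(1)}$ if $\alpha=0$. Since $N\ge cH$,

$$\frac{D_n}{\log N}\le\frac{CH}{R^2\log H}.$$

The right side is at most $C/(R\log H)$ when $H\le R$, and at most $CH/(R^2\log R)$ otherwise. Both bounds tend to zero. By (3), $B_T\to0$ for all $T\supsetneq S$. Together with (6), this proves (i), (ii) and the assertion about $\hat S$ under (2).

If $\nu<\infty$ and $\rho_n=o(n)$, then $N\to\infty$ and $D_n\to0$, and the same conclusion holds.

**Failure for light tails.** Suppose the second condition in (2) fails. Then $\alpha\ge2$, and $h(r_j)\ge cr_j^2\log r_j$ along some sequence $r_j\to\infty$.

Take noise-free labels. Let $u$ be the first coordinate vector of group 1, and let $e_*$ be the first coordinate vector of group 2. Use the Gaussian design with $\Sigma=I+\tau(ue_*^T+e_*u^T)$, where $0<\tau<1$. Neither $R$ nor $\kappa$ depends on $\tau$.

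By (5), $Rh(R)\sim\kappa n$. Along $n_j=\lceil r_jh(r_j)/\kappa\rceil$, regular variation gives $R\sim r_j$. Hence $D_n\ge c\log N$ along this sequence, with $c$ independent of $\tau$.

Here $\zeta=u+\tau e_*$ and $\mu_n=-\tau\psi'(R)e_*$. The matrix $\Omega$ is diagonal, with entry $\sqrt{2/\pi}\,(1-\tau^2)$ at $e_*$. For $T=\{1,2\}$, (3) becomes

$$
\log B_T=\sqrt{\frac\pi2}\,\frac{\tau^2}{1-\tau^2}\,D_n\{1+o_p(1)\}-\frac{m_2}2\log N .
$$

For $\tau$ close to one, this exceeds $D_n$ with high probability. Supersets of $S$ without group 2 have $U^T\mu_n=0$, and so $\log B_T\le o_p(D_n)$. Thus the posterior concentrates on models containing groups 1 and 2.

In each such model, (11) shows that the $e_*$ coordinate of $\hat\theta$ is positive and of order $\sqrt{D_n/N}$. This is much larger than the posterior spread $N^{-1/2}$. The posterior median of that coordinate is therefore positive with high probability, and both (i) and (ii) fail.

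**Failure for polynomial tails.** Suppose $\nu<\infty$ and $\rho_n\ge c_0n$. If $\rho_n/n\not\to0$, this holds along a subsequence. All bounds below are uniform in $\rho_n\ge c_0n$.

Use the scale $R=n$ in place of the root of (1). Since $H(x)\to|S|\nu>d_S$, we may enlarge $r_0$ so that $d_S<\nu'\le H(x)\le C$ for $x\ge r_0$. By (7), on $\mathcal C$,

$$
e^{-L_n-P_n}f_A(v_A)\le Ce^{K_n}(t^{-\nu'}+t^{-C})\,e^{-c(1+\|v_S\|)/t}f_A(v_A). \tag{13}
$$

Integration over $v$ produces the factor $t^{d_S-1}$, so the right side is integrable in $\theta$.

On the box $\{1\le t\le2,\ \|v\|\le2\}$, the function $P_n$ is bounded. The supremum of $L_n$ over the box has bounded expectation, because $(z_i,w_i)$ has density at most $Cn^{-1}\min(1,e^{c_0z})e^{-c\|w\|}$. Finally, $e^{-\Psi(nu)}\ge n^{-C}$, so (6) is negligible. Hence $M_T\asymp_pne^{-\Psi(nu)}$ for every $T\supseteq S$, and $B_T\asymp_p1$.

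Let $e_*$ be a coordinate vector in a null group, with coefficient $\beta_*$. The same bounds give two facts for large $n$.

(a) For every $\epsilon>0$ there is $K\ge2$ such that, with probability at least $1-\epsilon$, the set $\mathcal W=\{|t|\le K,\ \|v\|\le K\}$ has posterior mass at least $1-\epsilon$.

(b) There is $q_0>0$ such that, with probability at least $\frac34$, the set $\{1\le t\le2,\ \|v\|\le2,\ \beta_*\ge1\}$ has posterior mass at least $q_0$.

Fix an integer $j\ge2$ with $6<\frac12q_0\{2\sigma(1)\}^j$, and take $K$ from (a) with $\epsilon=2^{-j}$. Call an observation *special* if $0<\xi\le\delta/n$ and $\|w-e_*\|\le\delta$. This event has probability $p_n\asymp1/n$. Choose $\delta>0$ so small that $np_n\le\frac14$ and $e^{2jK\delta}\le2$.

Consider the event that exactly $j$ observations are special and that the posterior based on the other $n-j$ has both properties (a) and (b). Its probability is at least $\binom njp_n^j/4$, which is bounded away from zero.

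On $\mathcal W$, the likelihood of the special observations is within a factor 2 of $\sigma(\beta_*)^j$. Elsewhere it is at most one. On the event just described, therefore,

$$
\Pi(\beta_*\le0\mid D^n)\le\frac{2\cdot2^{-j}+2^{-j}}{q_0\sigma(1)^j/2}<\frac12 .
$$

So the posterior median of $\beta_*$ is positive and $\Pi(S\mid D^n)<\frac12$. This proves the remaining assertions, including the necessity of the first condition in (2). ∎

### A.4 Proof of Corollary 1

Here $H(R)\asymp R^\alpha$. By (5), $R^{1+\alpha}\le Cn$, and the reverse inequality holds up to a constant whenever $R\le\rho_n/2$. Hence $R\asymp\min\{\rho_n,n^{1/(1+\alpha)}\}$. This gives the order of $N$, and also $\log N\asymp\log n$ and $D_n\asymp R^{2\alpha-1}/n$.

If $\alpha\le2$, then $D_n=O(1)$, and (a) follows from (3).

If $\alpha>2$, then $D_n=o(\log N)$ exactly when $\rho_n^{2\alpha-1}=o(n\log n)$. This condition is sufficient by (3). If it fails, apply the correlated design of Section A.3, with the given $\rho_n$, along a subsequence on which $D_n\ge c\log N$. This proves (b).

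In (c), we have $\gamma=\infty$, $D_n\to0$ and $\lambda R\sum_g\|u_g\|\sim\kappa N$. Substitution in (3) completes the proof. ∎

### A.5 Proof of Theorem 3

Let $\omega(x)$ be the supremum of $f_S(\beta)$ over the set where $\|\beta_g\|\ge x\|u_g\|/2$ for all $g\in S$. It is bounded, and $\omega(x)=O(x^{-\nu'})$ for every $\nu'<|S|\nu$.

For $T\supsetneq S$, choose $\eta\in(0,k]$ with $d_S+\eta<|S|\nu$, taking $\eta=k$ if $\nu=\infty$. For $T=S$, put $\eta=0$. On $\mathcal C$, the prior density in model $T$ is at most $\lambda^{d_S}\omega(\lambda r)\,\lambda^kf_A(\lambda v_A)$. For every $x>0$,

$$
\int e^{-\|v_A\|/x}\lambda^kf_A(\lambda v_A)\,dv_A\le\min\{1,C(\lambda x)^k\}\le C(\lambda x)^\eta. \tag{14}
$$

By the definition of $\hat\lambda$, for any $\lambda_0>0$,

$$
\Pi_{\hat\lambda}(T\mid D^n)\le C\sup_\lambda M_T(\lambda)/M_S(\lambda_0). \tag{15}
$$

Passing to subsequences, it suffices to treat two cases.

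**Case 1: $\rho_n\ge c_0n$.** Integrate the bound of Lemma 1 over $v$ using (14), and substitute $x=\lambda r$. For all $\lambda$,

$$
M_T(\lambda)\le e^{K_n}\Big\{e^{-cn}+Cn^{1-d_S-\eta}\int_0^\infty e^{-cn\lambda/x}x^{d_S+\eta-1}\omega(x)\,dx\Big\}. \tag{16}
$$

The integral is bounded uniformly in $\lambda$. As in Section A.3, $L_n=O_p(1)$ uniformly on $\{n\le r\le2n,\ \|v\|\le1\}$. Hence $1/M_S(1/n)=O_p(n^{d_S-1})$. By (15), $\Pi_{\hat\lambda}(T\mid D^n)=O_p(n^{-\eta})$.

**Case 2: $\rho_n=o(n)$.** Use the scale $R=\rho_n$, so that $N\to\infty$. Step 1 of Section A.2 applies to $L_n$ with $\gamma=1$. The score at $\theta_0$ now has mean zero and is $O_p(\sqrt N)$.

On a fixed ball about $\theta_0$, the Hessian of $L_n$ lies between $cNI$ and $CNI$ with high probability. Taylor expansion on the ball and convexity outside it give, uniformly in $\theta$,

$$L_n(\theta)-L_n(\theta_0)\ge\sqrt N\,\|\theta-\theta_0\|-O_p(1).$$

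On $\mathcal C$ we may add $1/t$ to the right side. For $t$ below a small constant, this follows from (7) and $L_n(\theta_0)\le CN$. For larger $t$, it changes only the $O_p(1)$ term.

Now use $\omega(\lambda r)\le C(\lambda Rt)^{-d_S-\eta}$ and (14). The factor $e^{-1/t}$ absorbs the negative power of $t$, and the powers of $\lambda$ cancel. The bound (6) is negligible because $L_n(\theta_0)=o_p(n)$. Thus

$$
\sup_\lambda M_T(\lambda)=O_p(1)\,e^{-L_n(\theta_0)}R^{1-d_S}N^{-d_S/2}(R\sqrt N)^{-\eta}.
$$

Integrating over $\|\theta-\theta_0\|\le N^{-1/2}$ shows that $M_S(1/R)\ge e^{-L_n(\theta_0)}R^{1-d_S}N^{-d_S/2}/O_p(1)$. By (15), $\Pi_{\hat\lambda}(T\mid D^n)=O_p((n\rho_n)^{-\eta/2})$.

In both cases $M(\hat\lambda)\ge e^{-o_p(n)}$, so (6) disposes of $\mathcal C^c$. This proves consistency, the assertion about $\hat S$, and the upper bound.

**The lower bound.** Let $\rho_n=\infty$. The integral in (16) tends to zero as $n\lambda\to\infty$. Comparison with $M_S(1/n)$ therefore gives $\hat\lambda=O_p(1/n)$. Also, (16) gives $M(\hat\lambda)=O_p(n^{1-d_S})$.

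For large $K$ and small $\delta$, with probability as close to one as desired, we have $\hat\lambda\le K/n$ and $\xi_i\ge2\delta\|w_i\|/n$ for every $i$. Consider the part of model $T$ where $1\le\hat\lambda r\le2$ and $\|v\|\le\delta r/n$. Its prior mass is at least $cn^{1-d_T}$, whatever the value of $\hat\lambda$. On it, $\tilde x_i^T\beta\ge n\xi_i/(2K)$, and so

$$L_n\le\sum_i\ell\{n\xi_i/(2K)\}=O_p(1).$$

Hence $\Pi_{\hat\lambda}(T\mid D^n)\ge n^{-k}/O_p(1)$. ∎

### A.6 Proof of Theorem 4

Let $T$ denote a set of original groups, and let $\beta'$ collect the coefficients of the appended groups. The signed appended covariates are centred Gaussian and independent of the original data. Averaging the likelihood over them replaces $L_n$ by $L_n^s$, where $s\ge c\|\beta'\|$ is the standard deviation of the appended predictor. Put $M_T^s=\int e^{-L_n^s}f_T$.

By Lemma 1, $M_T^s\le e^{K_n-cn}$ for $T\not\supseteq S$. For $T\supseteq S$ and any fixed $m$, we claim that with high probability, for all $s\ge0$,

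$$
M_T^s\le M_T\{e^{-cNs^2}+e^{-cN}(1+s)^{-m}\}+e^{K_n-cn}. \tag{17}
$$

**Outside a compact set.** By Lemma 1, the region where $\beta\notin\mathcal C$ or $s>r$ contributes at most the last term of (17). Elsewhere, Lemma 1 gives

$$e^{-L_n^s}\le e^{K_n}e^{-cN(1+\|v\|)/t}e^{-cN(1+s)/t}.$$

The last factor is at most $Ct^m(1+s)^{-m}$. By the extended form of (10), the integral of $e^{-L_n^s-P_n}$ over $\mathcal C\setminus\mathcal K$ is at most $e^{-C_0N}(1+s)^{-m}$, with $C_0$ as large as we wish. The same bound holds over $\mathcal K$ when $s$ exceeds a large constant $s_0$, by (7). Comparison with (12) places these contributions in the middle term of (17).

**On $\mathcal K\times[0,s_0]$.** The derivatives of $\ell_s(q)$ in $q$ and $s$ are bounded by $C\sigma(-q)$, because $\log\sigma$ and $\log\sigma'$ are 1-Lipschitz. By (9), $(L_n^s+P_n)/N$ therefore converges uniformly to a continuous function $Q_s(t,v)$, with $Q_0=Q$.

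Convolution preserves log-concavity (Prékopa [18]), so $\ell_s$ is convex. The symmetry of $\phi$ then gives $Q_s(t,v)\ge Q_s(t,0)$. For $q,s>0$ we have $\ell_s(q)>\ell(q)$, since $\sigma(q+x)+\sigma(q-x)<2\sigma(q)$ for $x\ne0$. All $z_i$ are positive, so $Q_s(t,0)>Q(t,0)$ for $s>0$.

Thus $(t,v,s)=(1,0,0)$ is the unique minimizer. The region outside any fixed neighbourhood of it also contributes to the middle term of (17).

**Near the minimizer.** Suppose $|t-1|$, $\|v\|$ and $s$ are at most a small $\delta$. We use three bounds on $\ell_s(q)-\ell(q)$.

- It is nonnegative for $q\ge0$.
- It is at least $cs^2$ for $q\in[1,3]$, because $\sigma''<0$ there.
- It is at least $-s^2/2$ for all $q$, because $\sigma(q+x)\le\sigma(q)e^{\sigma(-q)x}$.

By (9), at least $cN$ observations have $z_i\in[\frac32,\frac52]$ and $\|w_i\|\le1$. For these, $\tilde x_i^T\beta\in[1,3]$. A negative value of $\tilde x_i^T\beta$ requires $z_i\le2\delta\|w_i\|$, which holds for at most $C\delta N$ observations. For small $\delta$ we obtain $L_n^s\ge L_n+cNs^2$. This gives the first term and proves (17).

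**Summation over models.** Write $G'=G_n'$. Let $\Pi(T,j)$ be the prior probability of including $T$ and exactly $j$ appended groups. The beta integral and Stirling's formula give

$$
\Pi(T,j)\asymp(j+1)^{b+|T|-1}(G'-j+1)^{a+G-|T|-1}(G'+1)^{1-a-b-G}.
$$

Thus $\Pi(S,0)\asymp(G'+1)^{-b-|S|}=e^{-o(n)}$. Since $G'+1\le(j+1)(G'-j+1)$, we also have $\Pi(T,j)/\Pi(S,0)\le C(j+1)^{b+G}$ for $T\supseteq S$.

Given $j\ge1$ appended groups, boundedness of the slab densities gives $Ee^{-cNs^2}\le(C/\sqrt N)^j$. Each group has norm at least one with probability bounded below, so Chernoff's inequality gives $E(1+s)^{-m}\le Cj^{-m/2}$. Take $m>2(b+G+1)$.

By Theorem 1, $M_T=O_p(M_S)$ for $T\supseteq S$, and Section A.2 gave $M_S\ge e^{-o_p(n)}$. Consider the posterior odds of all models with $j\ge1$ against $S$. Given the original data, their conditional expectation is at most

$$
O_p(1)\sum_{j\ge1}(j+1)^{b+G}\big\{(C/\sqrt N)^j+e^{-cN}j^{-m/2}\big\}+e^{-cn+o_p(n)}=o_p(1).
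$$

The conditional Markov inequality shows that these odds vanish in probability. Models with $j=0$ are handled by Theorem 1, since their prior odds against $S$ are bounded for $T\supseteq S$ and are $e^{o(n)}$ otherwise. Within $S$ the posterior concentrates on $\mathcal C$, so $P(\hat S=S)\to1$. ∎

## References

1. Albert A and Anderson JA. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 1984; 71: 1–10.
2. Majumder A, Maiti T and Datta S. A Bayesian group lasso classification for ADNI volumetrics data. *Stat Methods Med Res* 2021. DOI: 10.1177/09622802211022404.
3. Xu X and Ghosh M. Bayesian variable selection and estimation for group lasso. *Bayesian Anal* 2015; 10: 909–936.
4. Schwarz G. Estimating the dimension of a model. *Ann Stat* 1978; 6: 461–464.
5. Lee K and Cao X. Bayesian group selection in logistic regression with application to MRI data analysis. *Biometrics* 2021; 77: 391–400.
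6. Lee J, Chae M and Martin R. Advances in Bayesian model selection consistency for high-dimensional generalized linear models. arXiv:2408.04359.
7. Li H and Lu X. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.
8. Gelman A, Jakulin A, Pittau MG, et al. A weakly informative default prior distribution for logistic and other regression models. *Ann Appl Stat* 2008; 2: 1360–1383.
9. Ghosh J, Li Y and Mitra R. On the use of Cauchy prior distributions for Bayesian logistic regression. *Bayesian Anal* 2018; 13: 359–383.
10. Karakuş O and Eyüpoğlu C. Posterior tail indices and the existence of posterior moments in binary regression under separation. arXiv:2612.22195.
11. Di Gennaro F, Chakraborty S and Zhivotovskiy N. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920.
12. Sekulovski N, Bartoš F, van den Bergh D, et al. Comparing variable selection and model averaging methods for logistic regression. arXiv:2511.23216.
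13. Hsu D and Mazumdar A. On the sample complexity of parameter estimation in logistic regression with normal design. In: *Conference on Learning Theory*, 2024.
14. Chardon H, Lerasle M and Mourtada J. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.
15. Amari S and Murata N. Statistical theory of learning curves under entropic loss criterion. *Neural Comput* 1993; 5: 140–153.
16. Kyung M, Gill J, Ghosh M, et al. Penalized regression, standard errors, and Bayesian lassos. *Bayesian Anal* 2010; 5: 369–411.
17. Casella G. Empirical Bayes Gibbs sampling. *Biostatistics* 2001; 2: 485–500.
18. Prékopa A. On logarithmic concave measures and functions. *Acta Sci Math (Szeged)* 1973; 34: 335–343.
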